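# A Counting Law for Partial Prototype Collapse in Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Prototype-based self-supervised methods train an encoder together with $K$ prototype vectors. In trained models many prototypes coincide, and the number of distinct ones barely responds to $K$. What determines this number has been an open question. We answer it for unconstrained features and a Sinkhorn-balanced teacher. For student and teacher temperatures $\tau_s>\tau_t$, the number of unique prototypes at every global minimizer saturates at

$$M^\star=(\tau_s/\tau_t-1)\,e^{1/\tau_s},$$

up to a factor that tends to one at low temperature. When $K\le M^\star$, almost all prototypes are distinct. When $K\gg M^\star$, almost all are exact copies of about $M^\star$ vectors. The embedding dimension need only be polylogarithmic in $M^\star$. For centered prototypes, under a divisibility condition, we also find the exact minimizer at every temperature: a simplex with repeated vertices.

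## 1 INTRODUCTION

SwAV (Caron et al., 2020), DINO (Caron et al., 2021) and DINOv2 (Oquab et al., 2024) learn representations by assigning images to trainable prototypes. A teacher produces sharp, balanced assignments, and a student learns to predict them. The number of prototypes $K$ is meant to control how finely the data are clustered.

In practice it does not. Govindarajan et al. (2024) identified *partial prototype collapse*, in which groups of prototypes converge to one vector even though the assignments are balanced. They also found that the number of survivors is insensitive to $K$. Arteaga et al. (2026) asked what drives this collapse and traced it experimentally to the joint training of encoder and prototypes. These studies leave open whether collapse is a failure of optimization or a property of the optimum, and what fixes the number of survivors.

We address both questions by adapting an idea of Lee et al. (2025), who studied class collapse in supervised contrastive learning. They view collapse as the passage from a large simplex to a smaller one with repeated vertices, and they decide when it occurs through a scalar lower bound on the loss. In our problem there are no labels, so the size of the smaller simplex is itself the unknown. The paper makes three contributions.

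- In Sec. 4, we find the exact minimizer among centered prototypes, at arbitrary temperatures, under a divisibility condition.
- In Sec. 5.1, we drop centering and allow the dimension to be far below $K$. We show that at near-optimal stationary points, almost every prototype has a prescribed number of exact copies.
- In Sec. 5.2, we prove the counting law for all global minimizers, with no upper limit on $K$. It yields a rule for choosing temperatures that avoid collapse.

## 2 RELATED WORK

**Prototype Methods.** Asano et al. (2020) formulate self-labelling as a joint minimization over a network and balanced assignments, computed by the Sinkhorn algorithm (Cuturi, 2013). SwAV and DINOv2 balance their teachers in the same way. Our objective is the entropic form of this formulation.

**Analysis of Prototype Collapse.** Govindarajan et al. (2024) interpret redundant prototypes as a shortcut for matching the uniform prior and propose a repulsive regularizer. Arteaga et al. (2026) instead train the prototypes with a separate objective. Sansone et al. (2024) design a different loss whose minimizers provably use every code. Cirrincione (2026) studies the local stability of coincident prototypes for two soft-clustering losses. Coincident centroids are also classical in deterministic annealing (Rose et al., 1990), where the data are fixed and their covariance decides when centroids split. To our knowledge, no earlier result proves partial collapse at the global minimizers of the joint student–teacher objective, or counts the survivors.

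**Optimal Embedding Structures.** With unconstrained features, simplices minimize cross-entropy and supervised contrastive losses (Lu and Steinerberger, 2022; Graf et al., 2021). Lee et al. (2025) interpolate between two simplices and obtain a threshold $\tau\approx1/\log m$ for $m$ given classes. These proofs use Jensen's inequality and a dimension large enough to hold the simplex. Our loss is a difference of two convex functions of the logits, so it requires different inequalities.

## 3 PROBLEM FORMULATION

Let $K,d\ge2$, and let $C=(c_1,\dots,c_K)$ be unit vectors in $\mathbb R^d$. The encoder is unconstrained, so its output $u$ may follow any probability measure $\mu$ on the unit sphere. We study the idealized state in which student and teacher share their parameters and all views of an image have the same feature. Write

$$\beta=1/\tau_s,\qquad r=\tau_s/\tau_t>1,\qquad \lambda=1/r .$$

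The student predicts $P_k(u)=e^{\beta u\cdot c_k}/\sum_l e^{\beta u\cdot c_l}$. An assignment $Q$ maps each $u$ to a probability vector, and it is *balanced* if $\int Q_k\,d\mu=1/K$ for all $k$. Define

$$\mathcal L(\mu,C)=\min_{Q\text{ balanced}}\int\sum_k Q_k\,(\lambda\log Q_k-\log P_k)\,d\mu. \tag{1}$$

The following standard fact about entropic transport shows that (1) is the function that stop-gradient training descends. We include a proof in Appendix A.1.

**Proposition 1 (Training Potential).** *The minimum in (1) is attained, uniquely $\mu$-a.e., by the Sinkhorn teacher*

$$Q_k(u)=\frac{b_k e^{u\cdot c_k/\tau_t}}{\sum_l b_l e^{u\cdot c_l/\tau_t}},\qquad b_k>0. \tag{2}$$

*The gradient of $\mathcal L$ in the features and prototypes equals that of the cross-entropy $-\int\sum_kQ_k\log P_k\,d\mu$ with $Q$ held fixed.*

From now on $Q$ denotes (2). We call $(\mu,C)$ *stationary* if the gradient in each prototype is normal to the sphere, that is,

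$$K\int(Q_k-P_k)\,u\,d\mu=\alpha_kc_k\quad\text{for some }\alpha_k\in\mathbb R. \tag{3}$$

Global minimizers exist by Lemma A.3, and they are stationary.

**Definition 1 (Unique Prototypes; Govindarajan et al., 2024).** The cosine distance between unit vectors $c,c'$ is $1-c\cdot c'$. We write $N_\epsilon(C)$ for the smallest number of prototypes that can be selected so that every prototype is at cosine distance less than $\epsilon$ from a selected one.

## 4 OPTIMAL PROTOTYPES

### 4.1 Repeated Simplices

**Definition 2 (Repeated Simplex).** Let $K=mn$. Take $m$ unit vectors with pairwise inner products $-1/(m-1)$. The pair $(\mu,C)$ is an *$(m,n)$-repeated simplex* if each of these vectors occurs $n$ times in $C$ and $\mu$ is uniform on them.

The $(K,1)$- and $(m,n)$-repeated simplices are the two configurations joined by the simplex-to-simplex model of Lee et al. (2025). The loss of the latter is $\Phi(n)$, where for $n\in\{1,\dots,K-1\}$

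$$\Phi(n)=\log\Big(n+(K-n)e^{-\frac{\beta K}{K-n}}\Big)-\lambda\log\Big(n+(K-n)e^{-\frac{r\beta K}{K-n}}\Big).$$

### 4.2 Optimality Among Centered Prototypes

**Theorem 1 (Optimality of Repeated Simplices).** *For any temperatures $\tau_s>\tau_t>0$, every pair with $\sum_kc_k=0$ satisfies $\mathcal L(\mu,C)\ge\min\Phi$. Suppose that $\Phi$ has a unique minimizer $n$, that $K=mn$ for an integer $m$, and that $d\ge m-1$. Then such a pair attains equality if and only if it is an $(m,n)$-repeated simplex.*

The proof is in Appendix A.2.

**Remark 1.** Take $\tau_s=0.1$ and $\tau_t=0.04$. For $K=2^{15},2^{16},2^{17}$, the minimizer of $\Phi$ is $n=1,2,4$ respectively. In all three cases the centered optimum has exactly $2^{15}$ distinct prototypes, provided $d\ge2^{15}-1$.

## 5 PREVENTING PROTOTYPES FROM COLLAPSING

We now consider arbitrary prototypes. Set

$$\theta=Ke^{-\beta},\qquad \varphi(n)=\log(n+\theta)-\lambda\log n .$$

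Informally, $\varphi(n)$ is the loss of a feature that coincides with $n$ prototypes and is orthogonal to the rest. The unrelated prototypes contribute about $\theta$ to the student's normalizer. While $n$ is small relative to $\theta$, a further copy costs the student little and raises the teacher's entropy.

The minimizer $n^\star$ of $\varphi$ on $[1,\infty)$, the corresponding number of groups, and the minimum value are

$$n^\star=\max\{1,K/M^\star\},\qquad m^\star=K/n^\star=\min\{K,M^\star\},\qquad \mathcal L^\star=\varphi(n^\star),$$

where $M^\star=(r-1)e^\beta$.

### 5.1 Multiplicity of Prototypes

In this subsection we fix $r>1$ and $\kappa_0>0$ and assume $K\ge\kappa_0M^\star$. Constants may depend on $r$ and $\kappa_0$, but never on $K$, $d$ or $\mu$. Prototypes are counted with multiplicity. The three propositions are proved in Appendices A.3–A.5.

**Proposition 2 (Optimal Loss).** *There is $c_0>0$ such that, for large $\beta$ and $\varepsilon_\beta=e^{-c_0\beta}$,*

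$$\mathcal L^\star-\varepsilon_\beta\le\min\mathcal L\le\mathcal L^\star+\Big(\frac{\operatorname{dist}(n^\star,\mathbb N)}{n^\star}\Big)^2+\frac{\beta^2}{2d}+\varepsilon_\beta .$$

We call $\Delta=\mathcal L(\mu,C)-\mathcal L^\star+\varepsilon_\beta\ge0$ the *excess* of a pair.

**Proposition 3 (Exact Copies).** *For every $\zeta\in(0,1)$ and $R>0$ there is $B$ such that the following holds for large $\beta$. At any stationary pair, all but at most $B\Delta K$ indices $k$ satisfy*

$$(1-\zeta)n^\star\le\#\{l:c_l=c_k\}\le\#\{l:1-c_k\cdot c_l\le R/\beta\}\le(1+\zeta)n^\star. \tag{4}$$

Stationarity is required only in the prototypes. The proposition therefore applies to any encoder and dataset that reach a small excess.

When $K$ is very large, the exceptional prototypes could still outnumber $M^\star$. The next result shows that at a global minimizer they too come in large groups.

**Proposition 4 (No Isolated Prototypes).** *There are $R_1,c_1>0$, depending only on $r$, with the following property for large $\beta$. If $K\ge M^\star$ and a global minimizer has $\Delta\le1/\beta$, then every prototype has at least $c_1n^\star$ prototypes within cosine distance $R_1/\beta$.*

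### 5.2 The Counting Law

**Theorem 2 (Number of Unique Prototypes).** *Fix $r>1$ and let $\beta\to\infty$. Suppose that $d\ge\beta^3$ and*

$$K/M^\star\to\kappa\in(0,1]\cup\{2,3,\dots\}\cup\{\infty\}.$$

*Then every sequence of global minimizers of (1) has the following properties.*

*(a) There are $(1+o(1))m^\star$ vectors, each of which occurs $(1+o(1))n^\star$ times in $C$. Together they account for all but $o(K)$ prototypes.*

*(b) There is $R_0=R_0(r)$ such that, for every fixed $R\ge R_0$,*

$$N_{R\tau_s}(C)=(1+o(1))\min\big\{K,\ (\tau_s/\tau_t-1)e^{1/\tau_s}\big\}.$$

*In particular, $N_\epsilon(C)\le(1+o(1))M^\star$ for every fixed $\epsilon>0$.*

*(c) If also $K=o(\beta M^\star)$, the number of distinct vectors in $C$ is $(1+o(1))m^\star$.*

The proof is in Appendix A.6, where we also show that only $o(K)$ prototypes are repeated when $K/M^\star\to0$. In this regime, almost all optimal prototypes are therefore distinct whenever $K\le M^\star$, or equivalently

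$$\tau_t\le\frac{\tau_s}{1+Ke^{-1/\tau_s}}. \tag{5}$$

This rule is sharp up to a factor of two in $K$, since at $K\sim2M^\star$ almost every prototype has an exact twin. At a fixed ratio $r$, it reads $\tau_s\le1/\log\big(K/(r-1)\big)$.

**Remark 2.** Parts (a) and (c) also hold when $\mu$ is restricted to be the empirical measure of $N$ free features, with $N$ a multiple of $K$. Their proofs use only stationarity and the construction in Proposition 2, which is feasible in that setting.

## 6 COMPARISON WITH REPORTED EXPERIMENTS

We ran no experiments. Theorem 2 reproduces two reported observations: prototypes become duplicates despite balanced assignments, and their number stops growing with $K$ (Govindarajan et al., 2024). It also shows that collapse needs neither imbalanced data nor a limited number of semantic classes, since the model has neither.

The theorem does not predict the counts of particular networks. For $\tau_s=0.1$ and $\tau_t=0.07$, the formula gives $M^\star\approx9400$. Govindarajan et al. report 939 unique prototypes out of 65536 for one DINO variant, and Arteaga et al. report 2556 for the instance head of DINOv2. Those systems have imperfectly aligned views, approximate balancing and moderate temperatures, and they need not reach a global minimum.

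## 7 CONCLUSION

For unconstrained features, partial prototype collapse is a property of the optimum, and the two temperatures determine the number of survivors. We have not determined the leading constant when $K/M^\star$ tends to a non-integer greater than one. For very large $K$, we place the $o(K)$ exceptional prototypes in few small caps, but do not show that they are exact duplicates. Training dynamics and views that cannot be aligned are also outside our analysis.

## References

- Arimoto, S. (1972). An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inf. Theory*.
- Arteaga, G. Y., et al. (2026). Why prototypes collapse: Diagnosing and preventing partial collapse in prototypical self-supervised learning. *ICLR*. arXiv:2510.20108.
- Asano, Y. M., Rupprecht, C., and Vedaldi, A. (2020). Self-labelling via simultaneous clustering and representation learning. *ICLR*.
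- Blahut, R. (1972). Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory*.
- Caron, M., et al. (2020). Unsupervised learning of visual features by contrasting cluster assignments. *NeurIPS*.
- Caron, M., et al. (2021). Emerging properties in self-supervised vision transformers. *ICCV*.
- Cirrincione, G. (2026). DDCL: Deep dual competitive learning. arXiv:2604.01740.
- Cuturi, M. (2013). Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*.
- Govindarajan, H., Sidén, P., Roll, J., and Lindsten, F. (2024). On partial prototype collapse in the DINO family of self-supervised methods. *BMVC*. arXiv:2410.14060.
- Graf, F., Hofer, C., Niethammer, M., and Kwitt, R. (2021). Dissecting supervised contrastive learning. *ICML*.
- Lee, C., Oh, J., Lee, K., and Sohn, J. (2025). A theoretical framework for preventing class collapse in supervised contrastive learning. *AISTATS*. arXiv:2503.08203.
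- Lu, J., and Steinerberger, S. (2022). Neural collapse under cross-entropy loss. *Appl. Comput. Harmon. Anal.*
- Oquab, M., et al. (2024). DINOv2: Learning robust visual features without supervision. *TMLR*.
- Rose, K., Gurewitz, E., and Fox, G. (1990). Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.*
- Sansone, E., Lebailly, T., and Tuytelaars, T. (2024). Collapse-proof non-contrastive self-supervised learning. arXiv:2410.04959.

## A PROOFS

### A.1 The Training Potential

*Proof of Proposition 1.* For $x\in\mathbb R^K$ with $\sum_kx_k=0$, let

$$\Psi(x)=-\lambda\int\log\sum_ke^{x_k}P_k^r\,d\mu.$$

On this hyperplane, $\Psi$ has a negative definite Hessian and tends to $-\infty$ at infinity. At its unique maximizer $x$, the assignment $Q_k\propto e^{x_k}P_k^r$ is balanced, and it has the form (2).

For any balanced $Q'$, the integral in (1) equals $\Psi(x)+\lambda\int\mathrm{KL}(Q'\|Q)\,d\mu$. Hence $Q$ is the unique minimizer and $\mathcal L=\max\Psi$.

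By the implicit function theorem, the maximizer depends smoothly on the features and prototypes. We may therefore differentiate $\Psi$ with $x$ fixed, which gives $\nabla\mathcal L=-\int\sum_kQ_k\nabla\log P_k\,d\mu$. ∎

### A.2 The Optimality of Repeated Simplices

Let $h(t)=\log\sum_ke^{t_k}-\lambda\log\sum_ke^{rt_k}$, and let $\mathcal T$ be the compact set $\{t\in\mathbb R^K:\sum_kt_k=0,\ \max_kt_k\le\beta\}$.

**Lemma A.1.** *Every minimizer of $h$ on $\mathcal T$ has $n$ coordinates equal to $\beta$ and the others equal to $-n\beta/(K-n)$, for some $1\le n<K$. The value of $h$ at such a point is $\Phi(n)$.*

*Proof.* Let $t$ be a minimizer, $p=\operatorname{softmax}(t)$ and $q=\operatorname{softmax}(rt)$. Then $\nabla h=p-q$, and the second derivative in a direction $v$ is $\operatorname{Var}_p(v)-r\operatorname{Var}_q(v)$. Since $h=-\lambda\log\sum_k p_k^r$, its unique maximizer on $\mathcal T$ is $0$. Thus $t\ne0$.

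Let $I=\{k:t_k<\beta\}$, which is nonempty. By first-order optimality, $p_k-q_k$ is constant on $I$. If $I$ contained every index, we would have $p=q$ and hence $t=0$. So some coordinate equals $\beta$.

Suppose that $k,l\in I$ and $t_k-t_l=b=2a>0$. Put $D=p_k-p_l=q_k-q_l>0$. Then $p_k+p_l=D\coth a$ and $q_k+q_l=D\coth(ra)$. The second derivative in the direction that raises $t_k$ and lowers $t_l$ at unit rate is

$$D\,\big[\coth a-r\coth(ra)+(r-1)D\big]. \tag{6}$$

A coordinate equal to $\beta$ has probability at least $p_k$, so $2p_k+p_l\le1$. This gives

$$D\le\frac{e^b-1}{2e^b+1}.$$

The function $f(x)=x\coth x$ is convex, so

$$\frac{r\coth(ra)-\coth a}{r-1}=\frac{f(ra)-f(a)}{ra-a}\ge f'(a)=\frac{\sinh b-b}{\cosh b-1}>\frac{e^b-1}{2e^b+1}.$$

For the last inequality, note that $(\sinh b-b)(2e^b+1)-(\cosh b-1)(e^b-1)$ vanishes at $0$ and has derivative $2e^b(\sinh b-b)>0$.

Hence (6) is negative, which contradicts minimality. All coordinates in $I$ are therefore equal, and substitution gives the value $\Phi(n)$. ∎

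*Proof of Theorem 1.* For centered prototypes, $t(u)=(\beta u\cdot c_k)_k$ lies in $\mathcal T$. The integrand of (1) equals

$$h(t(u))+\lambda\,\mathrm{KL}\big(Q(u)\,\|\,\operatorname{softmax}(rt(u))\big),$$

so Lemma A.1 gives the lower bound.

Suppose equality holds. Then $\mu$-almost every $u$ equals exactly $n$ prototypes and has inner product $-1/(m-1)$ with all the others. Moreover, $Q(u)=\operatorname{softmax}(rt(u))$ takes a fixed value $q_+>1/K$ on those $n$ prototypes and a fixed value $q_-<1/K$ on the rest.

Balance now reads $q_-+(q_+-q_-)\mu(\{c_k\})=1/K$ for every $k$. All prototypes are thus atoms of $\mu$ with the same positive mass, and the pair is an $(m,n)$-repeated simplex.

Conversely, for a repeated simplex, $\operatorname{softmax}(rt(u))$ is balanced by symmetry, so equality holds. ∎

### A.3 The Optimal Loss

We first set up notation that is used in the rest of the appendix. Let $\bar c=\frac1K\sum_kc_k$ and $\eta=\|\bar c\|$. Define

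$$t_k(u)=\beta u\cdot(c_k-\bar c),\qquad y_k=e^{t_k-\beta},\qquad z_k=e^{-\beta}(e^{t_k}-1-t_k)\ge0 .$$

Because $\sum_kt_k=0$,

$$Z:=\sum_ky_k=\theta+\sum_kz_k,\qquad P_k=y_k/Z. \tag{7}$$

Expanding a square gives $y_k=e^{-X-a_k}$, where

$$X=\tfrac\beta2\|u-c_k+\bar c\|^2,\qquad a_k=\tfrac\beta2\big(1-\|c_k-\bar c\|^2\big)=\beta(c_k-\bar c)\cdot\bar c+\tfrac12\beta\eta^2 .$$

Draw $k$ uniformly and then draw $u$ from $\mu_k=KQ_k\mu$. The marginal law of $u$ is $\mu$. We write $\mathbb E$ for the joint expectation and $\mathbb E_k$ for expectation under $\mu_k$.

Let $\sigma=n^\star/(n^\star+\theta)=\max\{\lambda,1/(1+\theta)\}$. It is bounded away from $0$ and $1$ in terms of $r$ and $\kappa_0$. With $g(x)=x-1-\log x\ge0$, put

$$\omega=e^{-\frac{1-\sigma}{2\sigma}X},\qquad s=\frac{P_k\,\omega}{Q_k},\qquad v=\frac\theta Z,$$

$$W(k,u)=\sigma\, g\Big(\frac s\sigma\Big)+(1-\sigma)\,g\Big(\frac v{1-\sigma}\Big)+\frac{1-\sigma}2X\ \ge0 .$$

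Finally, let

$$S_k=K\int P_k\,d\mu,\qquad T_k=K\int\frac{z_k}Z\,d\mu,\qquad U_k=T_k+\varepsilon_\beta S_k-\mathbb E_ks .$$

**Lemma A.2.** *For sufficiently small $c_0>0$ and large $\beta$, every pair satisfies $U_k\ge0$ for all $k$, and*

$$\frac1K\sum_k(\mathbb E_kW+U_k)+\frac{1-\sigma}2\beta\eta^2\le\Delta. \tag{8}$$

*Proof.* If $X\ge\beta/4$, then $\omega\le\varepsilon_\beta$. Otherwise $t_k=\beta-X-a_k\ge\beta/4$, since $a_k\le\beta/2$. In that case $y_k-z_k=y_k(1+t_k)e^{-t_k}\le\varepsilon_\beta y_k$. In both cases $y_k\omega\le z_k+\varepsilon_\beta y_k$. Dividing by $Z$ and integrating against $K\mu$ gives $U_k\ge0$.

Since $\sigma\ge\lambda$ and $\log Q_k\le0$, we have $\mathcal L\ge\mathbb E[\sigma\log Q_k-\log P_k]$. By the definitions,

$$
\begin{aligned}
\sigma\log Q_k-\log P_k&=-\sigma\log s-(1-\sigma)\log v+(1-\sigma)\big(\log\theta+\tfrac12X+a_k\big)\\
&=\mathcal L^\star+W+(1-s-v)+(1-\sigma)a_k .
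\end{aligned}
$$

The second line uses

$$-\sigma\log\sigma-(1-\sigma)\log\frac{1-\sigma}{\theta}=\log(n^\star+\theta)-\sigma\log n^\star=\mathcal L^\star,$$

where the last equality holds because either $\sigma=\lambda$ or $n^\star=1$.

Now take expectations. We have $\mathbb Ea_k=\beta\eta^2/2$ and $\frac1K\sum_kS_k=1$, and (7) gives $1-\mathbb Ev=\frac1K\sum_kT_k$. This yields (8). ∎

*Proof of Proposition 2.* The lower bound follows from (8).

For the upper bound, let $n$ be an integer nearest to $n^\star$. Split the indices into groups of size $n$ and at most one group of size $n'<n$. Place the groups at independent uniform points $x_i$ of the sphere. Give $x_i$ mass $n_i/K$ under $\mu$, where $n_i$ is the size of its group, and assign it uniformly to that group. This assignment is balanced, and its loss at $x_i$ is

$$\log\Big(n_i+\sum_{j\ne i}n_je^{\beta(x_i\cdot x_j-1)}\Big)-\lambda\log n_i .$$

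The even moments of $x_i\cdot x_j$ are at most those of $\mathcal N(0,1/d)$, so the mean of $e^{\beta x_i\cdot x_j}$ is at most $e^{\beta^2/(2d)}$. By Jensen's inequality, some placement has loss at most

$$\sum_i\frac{n_i}K\varphi(n_i)+\frac{\beta^2}{2d}\le\varphi(n)+\frac nK+\frac{\beta^2}{2d}.$$

Here the smaller group was bounded using $n'\log(n/n')\le n$. Also $n/K\le2/m^\star\le\varepsilon_\beta$.

If $K\le M^\star$, then $n=n^\star$. Otherwise, as a function of $\log n$, $\varphi$ has zero derivative at $n^\star$ and second derivative at most $1/4$. Since $n\ge\frac23n^\star$,

$$\varphi(n)-\varphi(n^\star)\le\tfrac18\log^2(n/n^\star)\le\big((n-n^\star)/n^\star\big)^2.\qquad∎$$

### A.4 Exact Copies

*Proof of Proposition 3.* Let $\xi>0$ be small, and let $\beta$ be large in terms of $\xi$. Implied constants depend only on $r,\kappa_0,R$. We may assume $\Delta\le\xi$, because otherwise the claim is vacuous for $B\ge1/\xi$. By (8), $\beta\eta^2=O(\Delta)=O(\xi)$.

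**Step 1: Good indices.** Call $k$ *good* if $\mathbb E_kW+U_k\le\xi$. By (8), at most $\Delta K/\xi$ indices are not good. For a good index,

$$\beta\,\mathbb E_k\|u-c_k\|^2\le4\,\mathbb E_kX+2\beta\eta^2=O(\xi). \tag{9}$$

Jensen's inequality for $g$ gives $\mathbb E_ks=\sigma+O(\sqrt\xi)$, so $T_k\le\sigma+O(\sqrt\xi)$. The inequality $e^t\ge2t$ gives $y_k\le2z_k+2e^{-\beta}$, so $S_k\le2T_k+2=O(1)$.

We next bound the multiplier in (3). Where $t_k\le\sqrt\beta$, we have $u\cdot c_k\le\beta^{-1/2}+\eta\le2\beta^{-1/2}$. Where $t_k>\sqrt\beta$, we have $y_k\le(1+\xi)z_k$. Therefore

$$
\begin{aligned}
\alpha_k&=\mathbb E_k[u\cdot c_k]-K\int P_k\,u\cdot c_k\,d\mu\\
&\ge1-O(\xi)-2\beta^{-1/2}S_k-(1+\xi)T_k\ \ge\ \frac{1-\sigma}2 .
\end{aligned}\tag{10}
$$

**Step 2: Nearby good prototypes coincide.** Let $k,l$ be good, and suppose that $W(k,u_0)\le\xi$ and $W(l,u_0)\le\xi$ for some $u_0$. We claim that $w=c_k-c_l$ is zero. Both prototypes are within $O(\sqrt{\xi/\beta})$ of $u_0$, so $\beta\|w\|^2=O(\xi)$.

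Subtract the equations (3) for $k$ and $l$, and take the inner product with $w$. We have $c_k\cdot w=-c_l\cdot w=\|w\|^2/2$, and $(P_k-P_l)\,u\cdot w\ge0$ pointwise. With (10), this gives

$$(\mathbb E_ku-\mathbb E_lu)\cdot w\ge\tfrac{1-\sigma}2\|w\|^2. \tag{11}$$

For an upper bound, define for $x\in[0,1]$

$$\psi(x)=\log\mathbb E_l\,e^{xr\beta u\cdot w},\qquad \nu_x=e^{xr\beta u\cdot w-\psi(x)}\mu_l .$$

By (2), $\nu_0=\mu_l$ and $\nu_1=\mu_k$. Convexity of $\psi$ and (9) imply

$$x\psi(1)-\psi(x)\le\psi'(1)-\psi'(0)=r\beta(\mathbb E_ku-\mathbb E_lu)\cdot w=O(\xi).$$

With $f=d\mu_k/d\mu_l$, we obtain $d\nu_x/d\mu_l=f^xe^{x\psi(1)-\psi(x)}\le2(1+f)$. Hence $\nu_x\le2(\mu_k+\mu_l)$, and by (9),

$$\operatorname{Var}_{\nu_x}(u\cdot w)\le\|w\|^2\int\|u-c_k\|^2d\nu_x=O(\xi/\beta)\|w\|^2 .$$

It follows that

$$(\mathbb E_ku-\mathbb E_lu)\cdot w=r\beta\int_0^1\operatorname{Var}_{\nu_x}(u\cdot w)\,dx=O(\xi)\|w\|^2 .$$

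For small $\xi$, this and (11) force $w=0$.

**Step 3: Most offsets $a_k$ are small.** For each good $k$, choose $u_k$ with $W(k,u_k)\le\xi$. Then $Z(u_k)=O(\theta)$ and $\|u_k-(c_k-\bar c)\|\le\beta^{-1/2}$.

Let $A$ be a nonempty set of good indices, and let $w_A$ be the mean of $c_k-\bar c$ over $A$. Jensen's inequality gives $Z(u_k)\ge|A|e^{-\beta+\beta u_k\cdot w_A}$. Taking logarithms and averaging over $k\in A$,

$$\log\frac{|A|}K\le O(1)-\beta\|w_A\|^2+\sqrt\beta\,\|w_A\|\le O(1)-\tfrac12\beta\|w_A\|^2 .$$

Apply this to the set of good indices with $\beta(c_k-\bar c)\cdot\bar c>\sqrt\xi$. If that set is nonempty, then $\beta\|w_A\|^2\ge\xi/(\beta\eta^2)$. Using $e^{-x}\le1/x$, we get $|A|/K=O(\beta\eta^2/\xi)=O(\Delta/\xi)$. The same bound holds for the good indices with $\beta(c_k-\bar c)\cdot\bar c<-\sqrt\xi$.

**Step 4: Counting.** Call $(k,u)$ *regular* if $k$ is good, $|\beta(c_k-\bar c)\cdot\bar c|\le\sqrt\xi$, and $W(k,u)\le\xi$. By (8) and Step 3, a random pair is irregular with probability $O(\Delta/\xi)$.

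At a regular pair, each of $y_k$, $\omega$, $s/\sigma$ and $v/(1-\sigma)$ equals $1+O(\sqrt\xi)$. Since $\theta/(1-\sigma)=n^\star+\theta$ and $\theta\le(r-1)n^\star$, we obtain

$$Q_k(u)=\frac{y_k\omega}{Zs}=\frac{1+O(\sqrt\xi)}{n^\star},\qquad \sum_lz_l(u)=Z-\theta=(1+O(\sqrt\xi))\,n^\star. \tag{12}$$

Call $u$ *clean* if the indices $l$ for which $(l,u)$ is irregular have total $Q(u)$-mass at most $\sqrt\xi$. By Markov's inequality, $u$ fails to be clean with probability $O(\Delta\xi^{-3/2})$. So all but $O(\Delta\xi^{-3/2})K$ indices $k$ admit a clean $u$ with $(k,u)$ regular. Fix such $k$ and $u$.

By (12), at least $(1-O(\sqrt\xi))n^\star$ indices $l$ form a regular pair with $u$. By Step 2, all of them satisfy $c_l=c_k$. This is the lower bound in (4).

For the upper bound, each copy of $c_k$ contributes $1+O(\sqrt\xi)$ to $\sum_lz_l(u)$. By (12), there are at most $(1+O(\sqrt\xi))n^\star$ copies, and all other prototypes together contribute $O(\sqrt\xi)n^\star$. If $1-c_k\cdot c_l\le R/\beta$, then

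$$t_l-t_k=-\beta(1-c_k\cdot c_l)+\beta(u-c_k)\cdot(c_l-c_k)\ge-R-O(\sqrt\xi),$$

so $z_l(u)\ge e^{-R}/2$. Only $O(\sqrt\xi)n^\star$ such prototypes can therefore differ from $c_k$. Choosing $\xi$ small in terms of $\zeta$ and $R$ completes the proof. ∎

### A.5 No Isolated Prototypes

Define the *price* of prototype $k$ by $\pi_k=-\lambda\log\big(K\int P_k^r\,d\mu\big)$, and let $F(\mu,C)=\frac1K\sum_k\pi_k$. The reweighting in the next proof is the update of Blahut (1972) and Arimoto (1972).

**Lemma A.3.** *The loss $\mathcal L$ has a global minimizer. At every global minimizer, $\mathcal L=F$, and $Q_k=e^{r\pi_k}P_k^r$ on the support of $\mu$.*

*Proof.* Each $Ke^{r\pi_k}P_k^r\mu$ is a probability measure, and

$$\mathcal L(\mu,C)-F(\mu,C)=\frac\lambda K\sum_k\mathrm{KL}\big(\mu_k\,\|\,Ke^{r\pi_k}P_k^r\mu\big)\ge0. \tag{13}$$

Let $G=\sum_ke^{r\pi_k}P_k^r$, so that $\int G\,d\mu=1$. The assignment $e^{r\pi_k}P_k^r/G$ is balanced for $G\mu$. Hence

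$$\mathcal L(G\mu,C)\le F(\mu,C)-\lambda\int G\log G\,d\mu\le F(\mu,C).$$

With the weak topology on $\mu$, the function $F$ is continuous on a compact set, so it attains its minimum. The two displays show that $\mathcal L$ attains the same minimum, and that (13) vanishes at every minimizer of $\mathcal L$. The identity for $Q_k$ then holds almost everywhere, and on the support by continuity. ∎

*Proof of Proposition 4.* We first bound every price. For $k\ne l$, replace $c_k$ by a copy of $c_l$. Let $J=1-Q_k+Q_l$ and replace $\mu$ by the probability measure $J\mu$. Use the assignment $Q_i/J$ for $i\ne k$ and $Q_l/J$ for the new copy. It is balanced, and by Lemma A.3 its loss is

$$\mathcal L+\frac{\pi_l-\pi_k}K+\int J\,\big[\log(1-P_k+P_l)-\lambda\log J\big]\,d\mu .$$

By minimality, this is at least $\mathcal L$. Using $\int J\log J\,d\mu\ge0$, $\log(1+x)\le x$ and $1-Q_k\le J\le2$, we get

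$$\pi_k-\pi_l\le K\int J(P_l-P_k)\,d\mu\le2S_l-S_k+1 .$$

The resulting bound also holds for $l=k$. Averaging over $l$ gives $\pi_k+S_k\le\mathcal L+3$.

Since $K\ge M^\star$ and $\Delta\le1/\beta$, we have $\sigma=\lambda$ and $\mathcal L\le(1-\lambda)\log\theta+O(1)$. Therefore $e^{r\pi_k}=O(\theta^{r-1}e^{-S_k})$. Also $\beta\eta=O(1)$ by (8), so (7) gives

$$P_k(u)=O(1/\theta)\,e^{-\beta(1-u\cdot c_k)}.$$

By Lemma A.3, there is $\Gamma=\Gamma(r)\ge1$ such that, on the support of $\mu$,

$$Q_k(u)\le\Gamma\, e^{-S_k}\,e^{-(r-1)\beta(1-u\cdot c_k)}\,P_k(u). \tag{14}$$

Say that $u$ and $c_k$ are *close* if $\beta(1-u\cdot c_k)\le\rho:=\log(2\Gamma)/(r-1)$. If no support point were close to $c_k$, then (14) would give $1=K\int Q_k\,d\mu\le S_ke^{-S_k}/2$, which is impossible.

Choose a support point $u$ close to $c_k$. By (14), the prototypes that are not close to $u$ have $Q(u)$-mass at most $1/2$, and every prototype has mass $O(1/\theta)$. Thus $\Omega(\theta)=\Omega(n^\star)$ prototypes are close to $u$. Cosine distance is half the squared Euclidean distance, so they all lie within cosine distance $4\rho/\beta$ of $c_k$. Take $R_1=4\rho$. ∎

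### A.6 The Counting Law

*Proof of Theorem 2.* Under the hypotheses, Proposition 2 gives $\Delta\to0$. Fix $\zeta\in(0,1)$ and $R\ge R_0:=4R_1+1$. Call a prototype *typical* if it satisfies (4) with $4R$ in place of $R$. By Proposition 3, at most $B\Delta K=o(K)$ prototypes are atypical. The set $\mathcal A$ of distinct typical vectors therefore satisfies

$$\frac{1-o(1)}{1+\zeta}\,m^\star\le|\mathcal A|\le\frac{m^\star}{1-\zeta}. \tag{15}$$

**Part (a).** This follows from (4) and (15) by letting $\zeta\to0$ sufficiently slowly.

**Part (c).** We claim that $n^\star\Delta\to0$. For finite $\kappa$, this holds because $n^\star$ is bounded. For $\kappa=\infty$ and $n^\star=o(\beta)$, Proposition 2 gives

$$n^\star\Delta=O\big(1/n^\star+n^\star/\beta+n^\star\varepsilon_\beta\big)\to0 .$$

So there are at most $B\Delta n^\star m^\star=o(m^\star)$ atypical prototypes. Since $\zeta$ is arbitrary, (15) proves (c).

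**Part (b), lower bound.** A cap of cosine radius $R/\beta$ that contains a typical prototype lies within cosine distance $4R/\beta$ of that prototype. By (4), it contains at most $(1+\zeta)n^\star$ prototypes. Covering all typical prototypes thus requires at least $(1-o(1))m^\star/(1+\zeta)$ caps.

**Part (b), upper bound.** Along any subsequence with $n^\star\le\sqrt\beta$, the bound follows from (c). When $n^\star>\sqrt\beta$, Proposition 2 gives $\Delta\le1/\beta$ for large $\beta$, so Proposition 4 applies.

Consider the prototypes at cosine distance greater than $R_1/\beta$ from every vector of $\mathcal A$. Among them, choose a maximal set $\mathcal A'$ with pairwise cosine distances greater than $4R_1/\beta$. The closed caps of cosine radius $R_1/\beta$ around the vectors of $\mathcal A'$ are disjoint. Each contains at least $c_1n^\star$ prototypes, all of them atypical. Hence

$$|\mathcal A'|\le\frac{B\Delta K}{c_1n^\star}=o(m^\star).$$

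By maximality, every prototype is within cosine distance $4R_1/\beta<R/\beta$ of $\mathcal A\cup\mathcal A'$. Together with (15), and since $\zeta$ is arbitrary, this proves (b). ∎

**The case $K/M^\star\to0$.** The construction in Appendix A.3 with groups of size one gives $\min\mathcal L\le\log(1+\theta)+\beta^2/(2d)\to0$. On the other hand,

$$\mathcal L=\lambda\,\mathbb E\log\frac{Q_k}{P_k}+(1-\lambda)\,\mathbb E[-\log P_k]\ge(1-\lambda)\,\mathbb E[-\log P_k].$$

A repeated prototype has $P_k\le1/2$ everywhere. At a global minimizer, the fraction of repeated prototypes is therefore at most $\mathcal L/\big((1-\lambda)\log2\big)=o(1)$. ∎
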